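# A Tight Logarithmic Factor in the Holding Cost of Proportionally Fair Scheduling with Time-Varying Servers

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how the worst-case holding cost of the scheduling algorithm of Kim and Vojnović, for multi-class, multi-server queues with bilinear rewards, grows with its control parameter $V$. With $n$ servers, its mean weighted queue length was claimed to be at most a constant times $nV$, plus a term independent of $V$, even when server classes vary over time. We show that this claim fails. For $I$ job classes and traffic intensity $\rho<n$, the worst-case coefficient of $V$ is of order $\rho\,(1+\min\{I,\log\frac{1}{1-\rho/n}\})$, with the reward range and the algorithm's cost offset held fixed. The lower bound holds on time average, for scalar features, noiseless rewards, and two server classes that alternate with a period proportional to $V$. The upper bound holds for every job class at every time, for arbitrary bounded reward estimates and class-dependent geometric service times. It requires only that the traffic intensity be below the minimum number of servers, which removes a stronger stability condition used previously. Both bounds concern this allocation rule, rather than all scheduling policies.

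**Key words:** Scheduling, queueing systems, weighted proportional fairness, holding cost, time-varying servers, lower bounds

## 1. Introduction

A platform that matches jobs to servers can raise the reward of its assignments by letting jobs wait. Many schedulers manage this trade-off with a parameter $V$, treating a queue length divided by $V$ as the price that a job class will pay for service. If assignment costs are bounded and there is spare capacity, one expects bounded prices. The backlog should then be $V$ times a constant, with congestion contributing only an additive term.

Kim and Vojnović (2021) state bounds of this form for an algorithm, called SABR, that combines weighted proportional fairness with learned assignment costs. Rewards lie in $[-a,a]$, and a reward $r$ is converted to a cost $\gamma-r$, where $\gamma>a$. Suppose that the holding costs equal the fairness weights, the mean service times are identical, and $n$ servers are present at every step. Their Theorem 6 then bounds the mean holding cost by $(\gamma+a)nV$ plus a term independent of $V$, however the server classes vary. For non-identical mean service times they impose a stronger stability condition, and they list its relaxation as a direction for future work.

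We show that prices need not stay within the range of the assignment costs. Job classes respond to a change of servers at different speeds, and a sequence of changes can make each class move the price by a further fixed amount. The total displacement can grow like $\log\frac1{1-\rho/n}$, and no faster.

### 1.1. Our contributions

We first construct systems with $K+1$ job classes and $1-\rho/n\le e^{-CK}$ in which the time-averaged mean holding cost of SABR is at least $aK\rho V/128$, for large $K$, large $V$, and horizons that are large multiples of $V$ (Theorem 1). One version has identical service rates and contradicts Theorem 6 of Kim and Vojnović. A second version has unit weights and different service rates. It shows that their bound on the ordinary queue length cannot be extended to the full stability region when servers vary.

We then prove a matching upper bound for each job class, uniformly in time (Theorem 2). It holds whenever $\rho$ is below the minimum number of servers, and the server sets and reward estimates may depend arbitrarily on the past. Its coefficient of $V$ is controlled by an explicit sum, which is at most $\min\{I,\log\frac1{1-\rho/n}\}$. Its additive term depends on the system and is not optimized.

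Finally, for fixed servers and constant reward estimates, we show that the coefficient is arbitrarily close to at most $(\gamma+a)\rho$ throughout the stability region (Theorem 3). The logarithm is therefore caused by variation over time.

### 1.2. Related work

The allocation rule comes from Hsu et al. (2022), who treat unit weights and identical service rates. Kim and Vojnović (2021) add weights, bilinear rewards, different service rates and time-varying servers, and our references to numbered statements are to that version. A revised version of their paper reports a time-averaged holding cost of order $V/(n-\rho)$. In our bound, the coefficient of $V$ is logarithmic in the spare capacity, and the bound holds at each time.

Proportional fairness is due to Kelly (1997), and its flow-level stability was studied by Bonald and Massoulié (2001). For drift-plus-penalty algorithms in a stationary environment, Huang and Neely (2011) show under regularity conditions that the backlog stays near $V$ times a Lagrange multiplier. Our environment changes on the time scale $V$, which that analysis does not cover.

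Building up a backlog in stages is a familiar adversarial technique. It gives harmonic bounds for greedy emptying games (Dietz and Sleator 1987) and large MaxWeight queues on nonstationary channels (Andrews and Zhang 2006). In our example, arrivals are i.i.d. and the service capacity is constant. Only the rewards change.

Our upper bound borrows the comparison principle for cooperative systems (Smith 1995) and the drift method of Hajek (1982). It also uses a rational function that appears in the analysis of discriminatory processor sharing by Fayolle et al. (1980), and a monotonicity property of renewal densities of the kind proved by Brown (1980). We prove the versions that we need.

### 1.3. Organization of the paper

Section 2 defines the model. Section 3 recalls the algorithm and states our bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2. Problem formulation

Time is discrete and the system is empty at time $0$. At most one job arrives in each step. A job of class $i$ arrives with probability $\lambda_i>0$, independently of the past, and there are $I$ classes. Each unit of service given to a class-$i$ job completes it with probability $\mu_i\in(0,1]$, independently. Let $\rho_i=\lambda_i/\mu_i$ and $\rho=\sum_i\rho_i$, and let $Q_i(t)$ be the number of class-$i$ jobs present at time $t$.

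At time $t$, a set $\mathcal J(t)$ of server classes is available, and class $j$ has $n_j$ servers. The total number of servers $n(t)$ lies in $[n_{\min},n_{\max}]$. Throughout, we assume

$$\delta:=n_{\min}-\rho>0 .$$

Serving class $i$ at server class $j$ yields the mean reward $r_{i,j}=u_i^\top\Theta v_j\in[-a,a]$, where $u_i,v_j\in\mathbb R^d$ are known and $\Theta$ is unknown. Given weights $w_i>0$, the holding cost is

$$H(t)=\sum_i w_iQ_i(t).$$

**Additional notation.** We define the *speed* and the *level* of class $i$ by

$$k_i=w_i\mu_i,\qquad x_i(t)=\frac{w_iQ_i(t)}{V\rho_i}.$$

For a vector $z$ and a set $S$, we write $z(S)=\sum_{i\in S}z_i$. Logarithms are natural.

## 3. Algorithm and holding cost bounds

### 3.1. Algorithm

The algorithm has parameters $V>0$ and $\gamma>a$. At time $t$, it has reward estimates $\hat r_{i,j}(t)\in[-a,a]$ and chooses $y_{i,j}(t)\ge0$ to solve

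$$
\begin{array}{rl}
\text{maximize}&\displaystyle\frac1V\sum_{i:Q_i(t)>0}w_iQ_i(t)\log\Big(\sum_jy_{i,j}\Big)-\sum_{i,j}(\gamma-\hat r_{i,j}(t))\,y_{i,j}\\[2mm]
\text{subject to}&\displaystyle\sum_iy_{i,j}\le n_j\quad\text{for all }j\in\mathcal J(t).
\end{array}\tag{1}
$$

Independently of the other servers, each class-$j$ server selects at most one job, choosing a given class-$i$ job with probability $y_{i,j}/(n_jQ_i)$. In SABR, the estimates are ridge-regression upper confidence bounds truncated to $[-a,a]$. Let $\mathcal F_t$ denote the history up to and including the choice of $y(t)$.

Let $\nu_j\ge0$ be the multipliers of the capacity constraints, and put

$$\pi_0=\gamma-a,\qquad \pi=\pi_0+\min_j\nu_j,\qquad p_i=\min_j(\nu_j+\gamma-\hat r_{i,j}),\qquad b_i=p_i-\pi .$$

We call $\pi$ the *base price* and $b_i\in[0,2a]$ the *surcharge* of class $i$. With $y_i=\sum_jy_{i,j}$, the optimality conditions for (1) give

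$$y_i=\frac{\rho_ix_i}{\pi+b_i},\qquad\text{and}\qquad \pi>\pi_0\ \Longrightarrow\ \sum_iy_i=n(t).\tag{2}$$

Moreover, $y_{i,j}>0$ only if $j$ attains the minimum defining $p_i$.

Let $D_i(t)$ be the number of class-$i$ departures. For a given job, the events that the different servers complete it are independent, and their probabilities sum to $\mu_iy_i/Q_i$. The Bonferroni inequalities give, for $Q_i>0$,

$$\mu_iy_i-\frac{\mu_i^2y_i^2}{2Q_i}\le\mathbb E[D_i(t)\mid\mathcal F_t]\le\mu_iy_i.\tag{3}$$

### 3.2. Lower bound

**THEOREM 1.** *Fix $0<a<\gamma$. There are constants $K_0$ and $C$, depending only on $a$ and $\gamma$, with the following property. Let $K\ge K_0$ and $n\ge1$ be integers, and let $0<1-\rho/n\le e^{-CK}$.*

*There is a system with $K+1$ job classes, traffic intensity $\rho$, dimension $d=1$, noiseless rewards, and two server classes of $n$ servers each, exactly one of which is available at a time. For all sufficiently large $V$ and $T/V$, under a deterministic periodic server schedule with period $\Theta(V)$, SABR satisfies*

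$$\frac1T\sum_{t=0}^{T-1}\mathbb E[H(t)]\ \ge\ \frac{a}{128}\,K\rho V .$$

*The system can be chosen to have either (i) identical service rates, or (ii) all weights equal to one.*

**Proof.** See Appendix 5. □

In case (i), the stability condition $2\sum_i\lambda_i/\mu_{\min}-\rho<n_{\min}$ of Kim and Vojnović reduces to $\rho<n$, so it holds. Their Theorem 6 would give $\mathbb E[H(t)]\le(\gamma+a)nV+O(1)$ as $V\to\infty$, which is false for large $K$.

The step that fails is their Lemma 25, which applies a coupling for the number of jobs to a weighted sum. While all servers are busy, the number of jobs drifts down. The weighted sum can still increase, because heavier jobs can replace lighter ones.

### 3.3. Upper bound

Define

$$\Gamma=\sum_i\frac{\rho_i}{\delta+\sum_{l:\,k_l\le k_i}\rho_l}.$$

Classes with a common speed contribute at most one in total. If we order the classes by increasing speed, the $i$-th term is also at most $\log\big((\delta+\sum_{l\le i}\rho_l)/(\delta+\sum_{l<i}\rho_l)\big)$. Hence

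$$\Gamma\le\min\Big\{\text{number of distinct speeds},\ \log\frac1{1-\rho/n_{\min}}\Big\}.\tag{4}$$

**THEOREM 2.** *Assume $\rho<n_{\min}$. Let the server sets and the estimates $\hat r_{i,j}(t)\in[-a,a]$ depend arbitrarily on the past. Then, for all $V>0$, $t\ge0$ and every class $i$,*

$$w_i\,\mathbb E[Q_i(t)]\le 64(\gamma+a\Gamma)\rho_iV+C_0 .$$

*Here $C_0$ is bounded by a polynomial in $I$, $n_{\max}$, $1/\delta$, $1/\rho_{\min}$, $1/\mu_{\min}$, $w_{\max}$ and $1/w_{\min}$. It does not depend on $V$, $t$, the server schedule or the estimates.*

**Proof.** See Appendix 6. □

Since the bound is for each class, it can be summed against any holding cost coefficients. By (4), weights proportional to $1/\mu_i$ give $\Gamma\le1$. The logarithm requires many distinct values of $w_i\mu_i$, and in our example these values grow geometrically.

**COROLLARY 1.** *Fix $0<a<\gamma$. Consider systems with at most $I$ job classes, $n$ servers at every step, and traffic intensity $\rho<n$. For SABR, the supremum over these systems of*

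$$\limsup_{V\to\infty}\ \sup_{\text{server schedules}}\ \sup_{t\ge0}\ \frac{\mathbb E[H(t)]}{\rho V}$$

*is $\Theta\big(1+\min\{I,\log\frac1{1-\rho/n}\}\big)$, with constants depending only on $a$ and $\gamma$.*

**Proof.** Theorem 2 and (4) give the upper bound. Put $K=\lfloor\min\{I-1,C^{-1}\log\frac1{1-\rho/n}\}\rfloor$. If $K\ge K_0$, the lower bound follows from Theorem 1. Otherwise, a positive constant lower bound suffices. By (2), $H\ge\pi_0V\sum_iy_i$. By (3) and the boundedness of the mean queue lengths, the time average of $\mathbb E\sum_iy_i$ has lower limit at least $\rho$. This gives the lower bound $\pi_0$. □

### 3.4. Extension: fixed servers and constant estimates

**THEOREM 3.** *Assume that the server set is fixed, the estimates $\hat r_{i,j}\in[-a,a]$ do not change over time, and $\rho<n$. For every $\varepsilon>0$, there is a constant $C_\varepsilon$, independent of $V$ and $t$, such that for every class $i$,*

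$$w_i\,\mathbb E[Q_i(t)]\le(1+\varepsilon)(\gamma+a)\rho_iV+C_\varepsilon .$$

**Proof.** See Appendix 7. □

This covers known rewards, with arbitrary weights and service rates.

## 4. Conclusion

For weighted proportionally fair scheduling with assignment costs and time-varying servers, the worst-case coefficient of $V$ in the holding cost grows logarithmically as the spare capacity vanishes. With this coefficient, a holding cost bound holds under the condition $\rho<n_{\min}$ alone.

Two questions remain open. One is the correct order of the additive term $C_0$. The other is whether learning alone can produce the logarithm when servers are fixed. Our example does not refute Theorems 2 and 4 of Kim and Vojnović, which concern that case. For it we prove only the bound of our Theorem 2.

# Appendix

## 5. Proof of Theorem 1

### 5.1. Proof outline

Even and odd job classes prefer opposite server classes. Each period of the schedule has a long stage $0$, followed by stages $1,\dots,K$ of rapidly decreasing length.

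In stage $l$, class $l-1$ is too slow to move much, and it pays the full surcharge. Its demand falls, which lowers the base price. Class $l$ pays no surcharge and is fast enough to drain to this lower price. The next stage repeats the effect with classes $l$ and $l+1$.

Unless the mean level during stage $0$ is of order $K$, the price therefore reaches its floor and servers idle. At high load, the system can afford this idleness in only a minority of periods. We prove this alternative for a fluid model and then transfer it to the queueing system.

### 5.2. Proof of the theorem

**The system.** Set

$$B=8(1+5a/\pi_0),\qquad R=1000B,\qquad K_0=\max\{32,\,16\pi_0/a\},\qquad C=\log(16BR).$$

The job classes are $0,\dots,K$, with $\rho_i=\rho_0B^i$ summing to $\rho$. In case (i), take $\mu_i=1/n$ and $w_i=R^i$. In case (ii), take $\mu_i=R^{i-K}/n$ and $w_i=1$. In both cases, $k_i=k_0R^i$ and $\sum_i\lambda_i<1$.

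Let $\Theta=\sqrt a$ and $u_i=(-1)^i$. The servers available in stage $l$ have feature $(-1)^l\sqrt a$. With exact estimates, the surcharge in stage $l$ is $b_i=0$ if $i-l$ is even, and $b_i=2a$ otherwise.

For $0\le l\le K$, define

$$q_l=\pi_0+(K-l)a/2,\qquad G_l=q_l+5a,\qquad L=Ka/16 .$$

The choices of $K_0$ and $B$ give

$$L\ge\pi_0,\qquad 4(L+2a)\le q_0,\qquad G_0\le Ka,\qquad Bq_l\ge8G_l .\tag{5}$$

In fluid time, the stage lengths are

$$\tau_0=2LB^K/k_0,\qquad \tau_l=49BG_l/k_l\quad(1\le l\le K).$$

Since $k_0\sum_{l\ge1}\tau_l\le G_0\le16L\le k_0\tau_0$, the period $\tau=\sum_{l\ge0}\tau_l$ is at most $2\tau_0$. In the queueing system, a period has $\lceil V\tau\rceil$ steps, numbered from zero. Step $j$ uses the servers of the stage containing the time $j/V$.

**The fluid model.** For $x\ge0$ and $b\in[0,2a]^{K+1}$, define the demand at price $q$ by

$$\Phi(q)=\sum_i\frac{\rho_ix_i}{q+b_i}.$$

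With one server class available, the base price is the smallest $q\ge\pi_0$ with $\Phi(q)\le n$. Together with (2), this defines functions $\pi(x,b)$ and $y(x,b)$.

These functions are globally Lipschitz. Indeed, $\pi$ is continuous, and where $\pi>\pi_0$, implicit differentiation gives $0\le\partial\pi/\partial x_i\le1+2a/\pi_0$ and $-1\le\partial\pi/\partial b_i\le0$. The claim for $y$ follows from $y_i\le n$ and $\pi+b_i\ge\pi_0$.

The fluid model is

$$\dot x_i=k_i\Big(1-\frac{x_i}{\pi+b_i}\Big),\tag{6}$$

with the exact surcharges of the current stage. Let $m=\sum_i\rho_ix_i/\rho$ be the mean level, and let $\iota=n-\sum_iy_i\ge0$ be the idle capacity. Put $\iota_0=\rho/(K(BR)^K)$. Since $\rho\ge n/2$ and $16^K\ge8K$, the assumption on the load implies $\delta\le\iota_0/4$.

**LEMMA 1.** *If $m\le L$ during at least half of stage $0$, then $x_i\le q_0+b_i$ for all $i$ at the end of that stage.*

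**Proof.** Call a time good if $m\le L$. At a good time, $\Phi(L)\le\rho$, so $\pi\le L$. Also, $x_i\le\rho L/\rho_0\le2LB^K$.

Let $s_1$ be the first good time, and let $s^*$ maximize

$$\psi(s)=\int_{s_1}^s(4\cdot\mathbf 1_{\rm good}-1)$$

over $[s_1,\tau_0]$. Then $\psi(s^*)\ge\psi(\tau_0)\ge\tau_0$. By (5), $\dot x_i\le-k_i\dot\psi$ whenever $x_i\ge q_0$.

Suppose that $x_i(s^*)>q_0$. If $x_i>q_0$ on all of $[s_1,s^*]$, then $x_i(s^*)\le2LB^K-k_0\tau_0=0$, a contradiction. Otherwise, integrating from the last time at which $x_i=q_0$ gives $x_i(s^*)\le q_0$, since $s^*$ maximizes $\psi$. Thus $x_i(s^*)\le q_0$ for all $i$.

Now let $Y=\max\{q_0,\max_i(x_i-b_i)\}$. We have $\Phi(Y)\le\rho$, so $\pi\le Y$. Whenever $Y>q_0$, each class attaining the maximum therefore has $\dot x_i\le0$. Hence $Y$ stays equal to $q_0$ from $s^*$ to the end of the stage. □

**LEMMA 2.** *If $x_i\le q_0+b_i$ for all $i$ at the end of stage $0$, then $\int_0^\tau\iota\ge\iota_0\tau$.*

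**Proof.** We show by induction on $l$ that:

- (a) at the end of stage $l$, $x_i\le q_l+b_i+a/4$ for $i\ge l$, with the surcharges of stage $l$;
- (b) throughout stage $l$, $x_i<q_i+a/2$ for $i<l$;
- (c) if $l\ge1$, then $\pi\le q_l+3a$ throughout stage $l$.

These statements hold for $l=0$. Let $l\ge1$. Then (b) holds at the start of stage $l$, because class $l-1$ paid no surcharge in stage $l-1$. We work up to the first time in stage $l$, if any, at which (b) fails.

For $i\ge l$, put

$$\epsilon_i=\frac{a}{8BG_l}R^{\,l-i},\qquad\text{and let}\qquad Y=\max\Big\{q_l,\ \max_{i\ge l}\Big(\frac{x_i}{1+\epsilon_i}-b_i\Big)\Big\}.$$

We bound $\Phi(Y)-\rho=\sum_i\rho_i\big(x_i/(Y+b_i)-1\big)$ in three parts.

The classes $i\ge l$ contribute at most

$$\sum_{i\ge l}\rho_i\epsilon_i\le2\rho_l\epsilon_l=\frac{\rho_{l-1}a}{4G_l}.$$

Class $l-1$ has surcharge $2a$ and level at most $q_l+a$, so it contributes at most $-\rho_{l-1}a/G_l$.

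For $j\ge2$, class $l-j$ has level at most $q_l+(j+1)a/2$. By $B\ge8$ and (5), these classes contribute at most

$$\rho_{l-1}\sum_{j\ge2}B^{1-j}\,\frac{(j+1)a}{2q_l}\le\frac{2\rho_{l-1}a}{Bq_l}\le\frac{\rho_{l-1}a}{4G_l}.$$

Adding the three parts,

$$\Phi(Y)\le\rho-\frac{\rho_{l-1}a}{2G_l}.\tag{7}$$

In particular, $\pi\le Y$. If $Y>q_l$, each class attaining the maximum has $\dot x_i\le-k_i\epsilon_i=-k_l\epsilon_l$. Thus $Y$ decreases at rate at least $k_l\epsilon_l/2$ until it reaches $q_l$, and then stays there. By (a) for stage $l-1$, its initial value is at most $q_{l-1}+9a/4\le q_l+3a$. This proves (c) up to the time under consideration.

Now fix $i<l$. At the end of stage $i$, its level was at most $q_i+a/4$. Since then, (c) has given $\pi+b_i\le G_i$. Hence $\dot x_i\le5ak_i/G_i$ whenever $x_i\ge q_i$. The total increase of $\max\{x_i,q_i\}$ is therefore at most

$$\frac{5ak_i}{G_i}\sum_{l'>i}\tau_{l'}\le\frac{245Ba}{R-1}<\frac a4 .$$

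So (b) never fails.

It follows that $Y$ reaches $q_l$ within time $6a/(k_l\epsilon_l)=48BG_l/k_l$. From then on, for $i\ge l$,

$$x_i\le(1+\epsilon_l)(q_l+b_i)\le q_l+b_i+a/4 .$$

This proves (a) and completes the induction.

During the last $BG_K/k_K$ time units of stage $K$, we have $Y=q_K=\pi_0$, and hence $\pi=Y$. By (7), the idle capacity accumulated in this interval is at least

$$\frac{\rho_Ka}{2k_K}\ge\frac{\rho a}{4k_0R^K}.$$

Since $\tau\le2\tau_0=KaB^K/(4k_0)$, this is at least $\iota_0\tau$. □

If the hypothesis of Lemma 1 fails, then $\int_0^\tau m\ge L\tau_0/2\ge L\tau/4$. Consequently, from every initial state, the fluid model satisfies

$$\frac1\tau\int_0^\tau\Big(\frac{4m}L+\frac{\iota}{\iota_0}\Big)\ge1.\tag{8}$$

**Transfer to the queueing system.** In the rest of the proof, $V\ge1$, and implicit constants depend on the system but not on $V$, $T$ or the state. Theorem 2, whose proof does not use Theorem 1, gives $\mathbb E[Q_i(t)]=O(V)$ uniformly in $t$.

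With noiseless rewards, SABR uses the regularizer $an$ and a constant confidence radius. After $N$ observations, its Gram matrix is the scalar $a(n+N)$, and its parameter estimate is $\sqrt a\,N/(n+N)$. Its reward estimates therefore have error $O((1+N)^{-1/2})$.

The number of observations is at least the number of departures. Chebyshev's inequality for the arrivals and Markov's inequality for the queues show that, at time $t\ge1$, $N\ge\frac t4\sum_i\lambda_i$ except with probability $O(V/t)$. The expected maximum estimation error is thus $O(V/t+t^{-1/2})$.

By (2), $y_i/Q_i\le w_i/(V\pi_0)$. Hence (3) gives

$$\mathbb E[x_i(t+1)-x_i(t)\mid\mathcal F_t]=\frac{k_i}V\Big(1-\frac{y_i(t)}{\rho_i}\Big)+O(V^{-2}),$$

and the increments themselves are $O(1/V)$.

Number the periods from zero. In period $p\ge1$, compare the process with the solution of (6) started from the same state. By Doob's inequality, the martingale part has expected supremum $O(V^{-1/2})$. The estimation errors contribute $O(1/p+V^{-1/2})$ in expectation. Discretization, including the rounding of stage boundaries, contributes $O(1/V)$. The vector field is bounded and globally Lipschitz, so Gronwall's inequality bounds the expected maximum distance over the period by $O(1/p+V^{-1/2})$.

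The integrand in (8) is nonnegative and Lipschitz in $(x,b)$. Summing over the complete periods gives

$$\frac1T\sum_{t<T}\mathbb E\Big[\frac{4H(t)}{L\rho V}+\frac{\iota(t)}{\iota_0}\Big]\ge1-o(1)$$

as $V\to\infty$ and $T/V\to\infty$. On the other hand, the upper bound in (3) gives

$$\frac1T\sum_{t<T}\mathbb E[\iota(t)]\le\delta+\frac1T\sum_i\frac{\mathbb E[Q_i(T)]}{\mu_i}\le\frac{\iota_0}4+o(1).$$

For large $V$ and $T/V$, the average of $\mathbb E[H(t)]$ is therefore at least $L\rho V/8=aK\rho V/128$. □

## 6. Proof of Theorem 2

### 6.1. Proof outline

We run an auxiliary fluid system that receives the same surcharges as the queueing system. It has one extra class, held permanently at a high level $P$, which absorbs the spare capacity. After a change of time, its price solves a linear renewal equation, and this confines the price to within $O(a\Gamma)$ of $P$. We then show that the actual levels have negative drift when they rise well above the auxiliary ones.

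Throughout this section, $n$ denotes $n_{\min}$.

### 6.2. Proof of the theorem

Let $E_i$ be the exponential density with rate $k_i$. Functions of time are extended by zero to negative times.

**LEMMA 3.** *Let $f$ be bounded and $0\le g_i\le G$ on an interval $[0,s]$. Suppose that, on this interval,*

$$nf=\sum_i\rho_i\,(E_i*f+E_i*g_i-g_i).$$

*Then $|f|\le2G\Gamma$ on $[0,s]$.*

**Proof.** Since $\rho<n$, iteration gives

$$f=\sum_i\rho_i\,(E_i*U-U)*g_i,\qquad U=\frac1n\sum_{j\ge0}\Big(\sum_i\frac{\rho_i}nE_i\Big)^{*j}.$$

The finite measure $U$ has Laplace transform $1/\varphi$, where

$$\varphi(z)=n-\sum_l\frac{\rho_lk_l}{z+k_l}=\delta+\sum_l\frac{\rho_l\,z}{z+k_l}.$$

On the real line, $\varphi'>0$ away from the poles. There is one zero between each pair of consecutive poles, and one between the largest pole and $0$. By counting degrees, these are all the zeros. The residues of $1/\varphi$ at them are positive. Hence $U$ consists of an atom at zero and a density that is a positive combination of decaying exponentials. In particular, this density is decreasing.

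Let $U_h$ be $U$ shifted to the right by $h>0$. The signed measure $U-U_h$ has total mass zero. It is nonnegative on $[0,h)$ and nonpositive on $[h,\infty)$. Therefore

$$|(U-U_h)*g_i|\le G\,U([0,h)).$$

Averaging over $h$ with density $E_i$ gives $|(U-E_i*U)*g_i|\le G/\varphi(k_i)$. The lemma follows from

$$\varphi(k_i)\ge\tfrac12\Big(\delta+\sum_{l:\,k_l\le k_i}\rho_l\Big).\qquad\square$$

**The auxiliary system.** Let $P\ge32(\gamma+a\Gamma)$. Extend the actual surcharges to real times by $b_i(s)=b_i(\lfloor s\rfloor)$. Starting from $\bar x_i(0)=P$, define

$$\frac{d\bar x_i}{ds}=\frac{k_i}V\Big(1-\frac{\bar y_i}{\rho_i}\Big),\qquad \bar y_i=\frac{\rho_i\bar x_i}{\bar\pi+b_i},\qquad \sum_i\bar y_i+\frac{\delta P}{\bar\pi}=n.\tag{9}$$

For positive $\bar x$, the last equation has a unique solution $\bar\pi>0$, which is smooth in $\bar x$. The path of $\bar x$ on $[t,t+1]$ is $\mathcal F_t$-measurable.

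**LEMMA 4.** *The solution of (9) exists at all times and satisfies*

$$|\bar x_i-P|\le P/4,\qquad\bar\pi\ge\pi_0,\qquad\bar y_i\ge\rho_i/2,\qquad\sum_i\bar y_i\le n-\delta/2 .$$

**Proof.** Work up to the first time at which $|\bar x_i-P|=P/4$ for some $i$. Since $n=\rho+\delta$, the last equation of (9) says that a weighted average of the ratios $\bar x_i/(\bar\pi+b_i)$ and $P/\bar\pi$ equals one. Using $2a\le P/16$, we obtain

$$11P/16\le3P/4-2a\le\bar\pi\le5P/4 .$$

This gives the last three assertions, and also $\bar y_i\le2\rho_i$.

Put $g_i=b_i\bar y_i/\rho_i\in[0,4a]$, so that $\bar\pi\,\bar y_i/\rho_i=\bar x_i-g_i$. In the time variable $\sigma$ defined by $d\sigma=ds/(V\bar\pi)$, the system (9) becomes

$$\frac{d\bar x_i}{d\sigma}=k_i(\bar\pi+g_i-\bar x_i),\qquad n\bar\pi=\delta P+\sum_i\rho_i(\bar x_i-g_i).$$

With $f=\bar\pi-P$, the first equation gives $\bar x_i-P=E_i*(f+g_i)$. Substituting this in the second gives the equation of Lemma 3. Hence $|f|\le8a\Gamma$, and

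$$|\bar x_i-P|\le8a\Gamma+4a<P/4 .$$

The boundary is therefore never reached. □

The next lemma turns a negative drift for sets of coordinates into a bound at all times.

**LEMMA 5.** *Let $Z(t)\in\mathbb R^I$ be adapted, with $Z(0)\le0$ and increments $\Delta Z=Z(t+1)-Z(t)$ satisfying $\|\Delta Z\|_1\le M$. Let $0<\epsilon\le M$ and $M^2/\epsilon\le h\le A$. Suppose that, whenever $\max_iZ_i(t)\ge A$, each set $S=\{i:Z_i(t)>u\}$ with $0<u<h$ satisfies $\mathbb E[\Delta Z(S)\mid\mathcal F_t]\le-2\epsilon$. Then, for all $i$ and $t$,*

$$\mathbb E[Z_i(t)]\le(I+1)A+\frac{M^2}\epsilon\log\frac{4eM^2}{\epsilon^2}.$$

**Proof.** Let $\phi(z)=h^{-1}\int_0^h(z-u)_+\,du$ and $F=\sum_i\phi(Z_i)$. Then $z-h\le\phi(z)\le z_+$, the derivative $\phi'$ is $1/h$-Lipschitz, and $|\Delta F|\le M$.

If $F\ge IA$, then $\max_iZ_i\ge A$. The sum $\sum_i\phi'(Z_i)\Delta Z_i$ is the average of $\Delta Z(S)$ over $u\in(0,h)$. Hence, in this case,

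$$\mathbb E[\Delta F\mid\mathcal F_t]\le-2\epsilon+\frac{M^2}{2h}\le-\epsilon .$$

Take $\theta=\epsilon/M^2$, and use $e^z\le1+z+\frac34z^2$ for $|z|\le1$. Considering the cases $F\ge IA$ and $F<IA$ separately gives

$$\mathbb E e^{\theta F(t+1)}\le(1-\theta\epsilon/4)\,\mathbb Ee^{\theta F(t)}+e^{\theta IA+1}.$$

Since $F(0)=0$, induction gives $\mathbb Ee^{\theta F(t)}\le4e^{\theta IA+1}/(\theta\epsilon)$. Jensen's inequality and $Z_i\le F+h$ complete the proof. □

We now choose the constants. Let $\alpha=\min_ik_i/\rho_i$, $\beta=\max_ik_i/\rho_i$, and

$$M=\frac{4n_{\max}}{\mu_{\min}},\qquad\omega=\frac{\alpha}{3\beta(I+1)},\qquad\epsilon=\min\Big\{\frac{\omega\rho_{\min}}{16},\frac\delta8\Big\},\qquad\eta=\frac\epsilon n\le\omega .$$

Take $P=\max\{32(\gamma+a\Gamma),\,N_0/V\}$, where

$$N_0=\max\Big\{\frac{4\beta M^2}{\eta\epsilon},\ \ \frac{I\,n_{\max}^2w_{\max}}{\epsilon\,\rho_{\min}},\ \ \frac{3\beta M^2}\epsilon\log\frac{4eM^2}{\epsilon^2}\Big\}.$$

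We apply Lemma 5 with

$$Z_i(t)=\frac{V\rho_i}{k_i}\big(x_i(t)-\bar x_i(t)\big),\qquad h=\frac{\eta PV}{4\beta},\qquad A=\frac{PV}{3\beta(I+1)} .$$

The first term of $Z_i$ equals $Q_i/\mu_i$. Each step has at most one arrival and $n_{\max}$ departures, so (9) gives $\|\Delta Z\|_1\le M$. Our choices also give $M\le M^2/\epsilon\le h\le A$.

Suppose that $Z_{i^*}(t)\ge A$, and let $S$ be one of the sets in Lemma 5. For $s\in[t,t+1)$, each $\bar x_i(s)$ differs from $\bar x_i(t)$ by at most $\beta M/V\le\eta P/4$. By Lemma 4, the ratios $\xi_i=x_i(t)/\bar x_i(s)$ satisfy

$$\xi_i\ge1-\eta\ \ (i\in S),\qquad\xi_i\le1+\eta\ \ (i\notin S),\qquad\xi_{i^*}\ge1+\omega/2 .$$

We compare $y=y(t)$ with $\bar y=\bar y(s)$. The two allocations use the same surcharges.

If $\pi\le\bar\pi$, then $y_i\ge\xi_i\bar y_i$ for all $i$. Since $i^*\in S$,

$$y(S)-\bar y(S)\ge\omega\rho_{\min}/4-\eta n\ge3\epsilon .$$

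If $\pi>\bar\pi$, then $\pi>\pi_0$, so $\sum_iy_i\ge n$ by (2). Also, $y_i\le(1+\eta)\bar y_i$ for $i\notin S$. Therefore

$$y(S)-\bar y(S)\ge\delta/2-\eta n\ge3\epsilon .$$

For $i\in S$, we have $x_i(t)\ge3P/4$, and hence $Q_i(t)\ge3N_0\rho_i/(4w_i)$. By (3) and (9),

$$\mathbb E[\Delta Z(S)\mid\mathcal F_t]\le\int_t^{t+1}\sum_{i\in S}\big(\bar y_i(s)-y_i(t)\big)\,ds+\sum_{i\in S}\frac{n_{\max}^2}{2Q_i(t)}\le-2\epsilon .$$

Lemma 5, Lemma 4 and the last term in the definition of $N_0$ now give

$$\mathbb E[x_i(t)]\le\frac{5P}4+\frac P3+\frac P3\le2P .$$

Multiplying by $V\rho_i$ proves the theorem with $C_0=2\rho N_0$. The stated polynomial bound follows from the formula for $N_0$. □

## 7. Proof of Theorem 3

We use a constant auxiliary state. Choose $\varepsilon_0>0$ with $(1+\varepsilon_0)\rho<n$. Let $(\bar y_{i,j})$ minimize $\sum_{i,j}(\gamma-\hat r_{i,j})\bar y_{i,j}$ subject to the capacity constraints and the row sums $\bar y_i=(1+\varepsilon_0)\rho_i$. Let $\bar\nu_j$ be optimal capacity multipliers, and put

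$$\bar p_i=\min_j(\bar\nu_j+\gamma-\hat r_{i,j}).$$

Some server class has spare capacity, so $\pi_0\le\bar p_i\le\gamma+a$. Set $\bar x_i=(1+\varepsilon_0)\bar p_i$, so that $\bar y_i=\rho_i\bar x_i/\bar p_i$.

At any time, let $J^+=\{j:\nu_j>\bar\nu_j\}$ and $I^+=\{i:p_i>\bar p_i\}$. Under $y$, the server classes in $J^+$ are full, and they serve only job classes in $I^+$. Under $\bar y$, the job classes in $I^+$ use only server classes in $J^+$. Both facts follow from complementary slackness, since a job class uses only server classes that attain its price. Thus

$$y(I^+)\ge\sum_{j\in J^+}n_j\ge\bar y(I^+).\tag{10}$$

Define $Z$, $M$ and $\beta$ as in Appendix 6, using this constant $\bar x$. Put $\epsilon=\varepsilon_0\rho_{\min}/4$, $\eta=\epsilon/n$ and $h=A=\eta\pi_0V/\beta$.

Suppose that $\max_iZ_i\ge A$, and let $S$ be one of the sets in Lemma 5. Then $S$ is nonempty, $x_i\ge\bar x_i$ on $S$, and $x_i\le(1+\eta)\bar x_i$ off $S$. Hence $y_i\ge\bar y_i$ on $S\setminus I^+$, and $y_i\le(1+\eta)\bar y_i$ on $I^+\setminus S$. Together with (10), this gives

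$$y(S)\ge\bar y(S)-\eta n\ge\sum_{i\in S}\rho_i+3\epsilon .$$

For all $V$ above a constant, we have $h\ge M^2/\epsilon$, and the correction term in (3) adds at most $\epsilon$ to the drift of $Z(S)$. Lemma 5 then gives

$$\mathbb E[x_i(t)]\le(1+\varepsilon_0)(\gamma+a)+(I+1)\eta\pi_0+O(1/V).$$

For sufficiently small $\varepsilon_0$, the first two terms sum to at most $(1+\varepsilon)(\gamma+a)$. Multiplying by $V\rho_i$ proves the claim for large $V$. For the remaining bounded range of $V$, Theorem 2 bounds $w_i\mathbb E[Q_i(t)]$ by a constant. □
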